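# The Exact Range of Instance-optimality in Probability for the ℓ₁-Minimization Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n\times N$ matrix whose entries are independent copies of a symmetric random variable $r$ of variance one, and let $\bar x$ have minimal $\ell_1$-norm among the solutions of $\Phi z=\Phi x$. DeVore, Petrova and Wojtaszczyk proved that if $r$ is subgaussian, then for each $x$, with high probability, $\|x-\bar x\|_2$ is at most a constant times the error of best $k$-term approximation in $\ell_2$, for $k\le an/\log(N/n)$. We remove every assumption on the tail of $r$. To each distribution we attach an explicit number $k_*=k_*(r,n,N)$. Whenever $k_*\ge\ln n$, the estimate holds for $k\le ck_*$ with probability at least $1-Ce^{-ck_*}$, and it fails for $k\ge Ck_*$. The constants depend only on a lower bound for $\mathbb E|r|$. As a consequence we obtain a necessary and sufficient condition on $r$ for the full range $k\le an/\log(N/n)$. For Bernoulli matrices and arbitrary minimizers, both the failure probability and the threshold $\ln n$ are of the right order.

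## 1 Introduction

In compressed sensing one records $n$ linear measurements $\Phi x$ of a signal $x\in\mathbb R^N$, with $n$ much smaller than $N$, and tries to recover $x$ from them. We study the $\ell_1$-minimization decoder, which returns any vector
$$\bar x\in\operatorname{argmin}\{\|z\|_1:\ \Phi z=\Phi x\}.\tag{1.1}$$
Its error is compared with
$$\sigma_k(x):=\min_{z\in\Sigma_k}\|x-z\|_2,$$
where $\Sigma_k$ is the set of vectors with at most $k$ nonzero coordinates. Cohen, Dahmen and DeVore [3] showed that, for any decoder, the inequality
$$\|x-\bar x\|_2\le C\sigma_k(x)\tag{1.2}$$
can hold for all $x$ simultaneously only if $n$ is proportional to $N$. For random $\Phi$ one asks instead that (1.2) hold with high probability for each fixed $x$. This is *instance-optimality in probability* of order $k$. We put $L:=\ln(eN/n)$ and, following [4], call $k\le an/L$ the *large range* of $k$.

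Wojtaszczyk [17] proved that (1.1) is instance-optimal in probability in the large range for Gaussian matrices. DeVore, Petrova and Wojtaszczyk [4, Theorem 5.1] extended this to independent copies of any symmetric subgaussian variable, using the geometry of random polytopes from [12]. Their failure probability contains the term $2n\exp(-c\sqrt n/L)$, which improves to $2n\exp(-cn/L)$ in the Bernoulli case. See also [7, Chapter 11].

Two ingredients of these proofs have since been established under weaker assumptions. The first is recovery of sparse vectors in the large range. It holds for Weibull matrices [6] and, more generally, under a growth condition on logarithmically many moments [10, 5, 1]. Lecué and Mendelson [10] also constructed distributions with fewer moments for which it fails. The second is the *quotient property*, which says that the image of the unit ball of $\ell_1^N$ contains a large fixed body. It was proved under moment conditions by Krahmer, Kümmerle and Rauhut [9], and under minimal assumptions in [8].

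The closest of these results to (1.2) is [9, Theorem 8]. Under a condition on $\log N$ moments, it bounds the error of (1.1) for perturbed data by the $\ell_2$ and $\ell_\infty$ norms of the perturbation. To deduce (1.2), one has to bound these norms for $\Phi(x-x_k)$, where $x_k$ is a best $k$-term approximation. With heavy tails, a single large entry of $\Phi$ can destroy such a bound.

Here we determine the range of $k$ in (1.2) for each symmetric distribution of variance one. Let $r_1,\dots,r_N$ be independent copies of $r$, and put
$$M:=\max_{j\le N}|r_j|,\qquad \tau:=\min\{v:\ \Pr(M\le v)\ge n/N\}.$$
For $u\ge\tau$ let
$$s(u):=n\,\mathbb E\frac1{\max\{M,u\}},\qquad V(u):=\mathbb E\big[r^2e^{L|r|/u};\ |r|\le\tau\big],$$
and define
$$t:=\min\{u\ge\tau:\ L\,s(u)V(u)\le u\},\qquad k_*:=s(t)^2.\tag{1.3}$$
Suppose that $k_*\ge\ln n$. Our main result, Theorem 5.1, says that (1.2) holds for $k\le ck_*$ with probability at least $1-Ce^{-ck_*}$, while for $k\ge Ck_*$ it fails with the same probability, whatever constant is allowed in (1.2).

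It follows that, when $n/L\gg\ln n$, the large range is attained if and only if, for some constant $A$,
$$\Pr\Big(|r|>Au\sqrt{n/L}\Big)\le A\Big(\frac Ln e^{-u}+\frac1N\Big),\qquad u\ge1.\tag{1.4}$$
In that case the failure probability is automatically at most $Ce^{-cn/L}$. This is so even for distributions with polynomial tails, for which $\|\Phi x\|_2$ has no exponential concentration.

The main new ingredient is a substitute for the quotient property. We do not try to place $\Phi(x-x_k)$ in a fixed body. The equations that contain a large coefficient are solved with the columns in which those coefficients occur, and a fixed body is used only for the remaining equations. Columns with a large entry were used in [10] to produce counterexamples. Here they also give the positive result.

Section 2 collects preliminary facts. Section 3 proves a lower bound which replaces the restricted isometry property, and Section 4 proves the geometric mapping property. These are combined in Section 5. Section 6 treats the large range, and Section 7 discusses sharpness.

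## 2 Preliminary results and notation

The decoder does not depend on the normalization of $\Phi$. We therefore take $\Phi=(r_{i,j})$, where the entries are independent copies of a symmetric variable $r$ with
$$\mathbb Er^2=1,\qquad \mathbb E|r|\ge\beta>0.$$
Every fixed distribution of variance one has such a $\beta$, and $r$ may also depend on $n$ and $N$. Unless stated otherwise, positive constants $c,C,\dots$ depend only on $\beta$. We always assume $N\ge2n$ and $n\ge n_0(\beta)$. The phrase "$L$ is large" means $L\ge L_0(\beta)$.

The rows of $\Phi$ are $a_1,\dots,a_n$, and $X$ is a random vector distributed as a column. For an index set $J$, we write $y_J$ for the restriction of $y$ to $J$, extended by zero, and $\mathbb R^J$ for the space of vectors supported on $J$. With $t$ from (1.3), put
$$s:=s(t),\quad V:=V(t),\quad m:=st,\quad M_i:=\|a_i\|_\infty,\quad \lambda_i:=\frac1{\max\{M_i,t\}}.$$
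Thus $\mathbb E\sum_i\lambda_i=s$ and $m\le n$.

**Lemma 2.1** *We have*
$$\Pr(|r|>\tau)\le L/N,\qquad \mathbb E[|r|;\,|r|\le\tau]\ge\beta/2,\tag{2.1}$$
$$\frac{n^2}{16N}\le s^2\le\frac{4m}{\beta^2L}.\tag{2.2}$$
*If $t>\tau$, then $t^2=mLV$ and $m=s^2LV$.*

**Proof:** The first inequality follows from $n/N\le\Pr(M\le\tau)\le\exp(-N\Pr(|r|>\tau))$. By Cauchy–Schwarz, $\mathbb E[|r|;|r|>\tau]\le\sqrt{L/N}\le\beta/2$ for $n\ge n_0$. This proves (2.1), and it also gives $\tau>0$ and $V\ge\beta^2/4$. The upper bound in (2.2) now follows from $LsV\le t$.

Since $\mathbb EM^2\le N$ and $\Pr(M\ge\tau)\ge1/2$, we have $\tau\le\sqrt{2N}$. For $u=\sqrt{8N}$,
$$Ls(u)V(u)\le nLe^{L/2}/u\le eN/u\le u.$$
Hence $t\le\sqrt{8N}$, and Jensen's inequality gives $s\ge n/(\mathbb EM+t)\ge n/(4\sqrt N)$. Finally, if $t>\tau$, then $LsV=t$ by continuity. □

Put $\gamma:=\beta/6$.

**Lemma 2.2** *For every $\mu\in\mathbb R^n$,*
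$$\Pr(|\langle\mu,X\rangle|\ge\gamma\|\mu\|_2)\ge\gamma^2.\tag{2.3}$$
*For every unit vector $h\in\mathbb R^N$,*
$$n\mathbb E\big[\lambda_1\min\{|\langle a_1,h\rangle|,1\}\big]\ge\gamma^3s,\qquad n\mathbb E\big[\lambda_1\langle a_1,h\rangle^2\big]\le s.\tag{2.4}$$

**Proof:** Let $\rho_j$ be independent copies of a symmetric variable with $\mathbb E\rho^2\le1$ and $\mathbb E|\rho|\ge\beta/2$. Let $Y=\sum h_j\rho_j$ with $\|h\|_2=1$. The inequalities of Jensen and Khintchine give $\mathbb E|Y|\ge\beta/(2\sqrt2)\ge2\gamma$. Since $\mathbb EY^2\le1$, the Paley–Zygmund inequality gives $\Pr(|Y|\ge\gamma)\ge\gamma^2$. This proves (2.3).

By (2.1), the same estimates apply to $\langle a_1,h\rangle$ conditionally on $M_1\le v$, for every $v\ge\tau$. Now (2.4) follows from
$$\lambda_1=\int_t^\infty\mathbf 1_{\{M_1\le v\}}v^{-2}\,dv.\qquad\square$$

We shall often use the following consequence of the Markov and Chernoff inequalities. If $Y_i\in[0,1]$ are independent and $\sum\mathbb EY_i\le D$, then
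$$\Pr\Big(\sum Y_i>3D\Big)\le\min\{1/3,e^{-D}\}.\tag{2.5}$$
We also use the elementary inequalities
$$2(\cosh u-1)\le u^2e^{|u|}\le2(\cosh2u-1).\tag{2.6}$$

The next lemma is a known application of the $\varepsilon$-net theorem; compare [16] and [8, Theorem 1.6].

**Lemma 2.3** *Let $L$ be large. With probability at least $1-e^{-n}$, every open or closed half-space $\mathcal H$ with $\Pr(X\in\mathcal H)>\frac12e^{-L/2}$ contains a column of $\Phi$.*

**Proof:** Consider a class of sets of Vapnik–Chervonenkis dimension $d$, and let $N\ge\max\{d,8/p\}$. By [2], the probability that $N$ independent samples miss some member of measure greater than $p$ is at most $2(2eN/d)^d2^{-pN/2}$. Here $d=n+1$, so $d\ln(2eN/d)\le CnL$, whereas $pN=ne^{L/2}/(2e)$. □

## 3 A lower bound on compressible vectors

The proof in this section follows Mendelson's small-ball method [14, 10, 5]. The new point is that row $i$ receives the weight $\lambda_i$, which depends on that row.

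**Theorem 3.1** *For each $w\in\mathbb R^N$, with probability at least $1-2e^{-cm}$, every $g$ with $\Phi g=\Phi w$ satisfies*
$$\|g\|_2\le C_1\big(\|w\|_2+\|g\|_1/s\big).$$

**Proof:** Let $Z_j:=\sum_i\lambda_ir_{i,j}$. We first bound its exponential moment.

On the event $|r_{1,1}|\le\tau$, the weight $\lambda_1$ equals $\lambda':=1/\max\{t,|r_{1,2}|,\dots,|r_{1,N}|\}$, which is independent of $r_{1,1}$. This event has probability at least $1/2$, so $\mathbb E\lambda'\le2s/n$. On its complement we use $\lambda_1|r_{1,1}|\le1$. By (2.6), (2.1) and $LsV\le t$,
$$\mathbb E\cosh(L\lambda_1r_{1,1})-1\le\frac{L^2V}{2t}\,\mathbb E\lambda'+e^L\frac LN\le\frac{4L}n.$$
The summands of $Z_j$ are independent and symmetric, so $\mathbb Ee^{\pm LZ_j}\le e^{4L}$. By (2.2), $N\le3s^2e^{2L}$. Since $u_+^2\le e^{Lu}$, we obtain, for $A\ge6$,
$$\mathbb E\sum_j(|Z_j|-A)_+^2\le2Ne^{(4-A)L}\le6e^{6-A}s^2.\tag{3.1}$$

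Define
$$G(h):=\sum_i\lambda_i\min\{|\langle a_i,h\rangle|,1\},\qquad T:=\{h:\ \|h\|_2=1,\ \|h\|_1\le\delta s\}.$$
If $T$ is empty, the theorem holds with $C_1=1/\delta$. Otherwise put $D:=\sup_{h\in T}|G(h)-\mathbb EG(h)|$. We apply symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12]. The vectors $\lambda_ia_i$ are symmetric, so (3.1) gives
$$\mathbb ED\le4\,\mathbb E\sup_{h\in T}|\langle Z,h\rangle|\le4\big(A\delta+\sqrt{6e^{6-A}}\big)s.$$
Choose $A$, and then $\delta$, so that $\mathbb ED\le\gamma^3s/8$.

Talagrand's inequality [13] says that if the summands lie in $[0,B]$ and their variances sum to at most $\sigma^2$, uniformly in $h$, then
$$\Pr\big(D>2\mathbb ED+C\sigma\sqrt u+CBu\big)\le e^{-u}.$$
Here $B=1/t$ and $\sigma^2=s/t$. We take $u=cm$ and use (2.4). With probability at least $1-e^{-cm}$,
$$G(h)\ge\gamma^3s/2,\qquad h\in T.\tag{3.2}$$

By homogeneity, assume that $w=0$ or $\|w\|_2=\gamma^3/8$. By (2.4) and Cauchy–Schwarz, $\mathbb EG(w)\le\gamma^3s/8$. Applying (2.5) to $tG(w)$, we get $G(w)\le3\gamma^3s/8$ with probability at least $1-e^{-cm}$.

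Suppose both events occur, $\Phi g=\Phi w$, and $\|g\|_2>8\gamma^{-3}\|w\|_2$. Then
$$G(g/\|g\|_2)=G(w/\|g\|_2)\le G(w)<\gamma^3s/2.$$
By (3.2), $g/\|g\|_2\notin T$, which means that $\|g\|_2<\|g\|_1/(\delta s)$. □

## 4 Geometric mapping property of matrices with finite variance

As in [4], put
$$\|y\|_\Phi:=\min\{\|z\|_1:\ \Phi z=y\},$$
with value $+\infty$ outside the range of $\Phi$. Let
$$S:=\max\{s,\sqrt{\ln n}\}.$$
Our goal is to prove that $\|\Phi w\|_\Phi\le CS\|w\|_2$ with high probability, for each fixed $w$.

Let $\varepsilon$ be uniformly distributed on $\{-1,1\}^N$ and independent of $\Phi$. Write $\varepsilon w$ for the coordinatewise product, and put $y(\varepsilon):=\Phi(\varepsilon w)$. Changing the signs of columns affects neither the norm $\|\cdot\|_\Phi$ nor the law of $\Phi$. Hence
$$\|\Phi w\|_\Phi\ \text{ and }\ \|y(\varepsilon)\|_\Phi\ \text{ have the same distribution.}\tag{4.1}$$
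The first lemma shows that it is enough to represent $y(\varepsilon)$ modulo a subspace of small dimension.

**Lemma 4.1** *Fix a matrix $\Phi$, a vector $w$ with $\|w\|_2\le1$, and $d\ge1$. Let $\mathcal E$ be a family of at most $e^d$ subspaces of $\mathbb R^n$, each of dimension at most $d$. Suppose that for at least half of the sign vectors $\varepsilon$ there is $v\in\bigcup_{E\in\mathcal E}E$ with $\|y(\varepsilon)-v\|_\Phi\le B$. Then*
$$\Pr\nolimits_\varepsilon\big(\|y(\varepsilon)\|_\Phi>2B+14\sqrt d+u\big)\le e^{-u^2/2},\qquad u>0.$$

**Proof:** For $v$ in the range of $\Phi$ put $f_v(\varepsilon):=\|y(\varepsilon)-v\|_\Phi$, and let $W:=\mathbb E_\varepsilon f_0$. By symmetry and the triangle inequality, $\mathbb E_\varepsilon f_v\ge W$. Every column has norm at most one, so changing $\varepsilon_j$ changes $f_v$ by at most $2|w_j|$. By the bounded differences inequality, a deviation of $f_v$ from its mean by $u$ in a given direction has probability at most $e^{-u^2/2}$. It remains to bound $W$.

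Suppose $W>2B$. Since $\Pr_\varepsilon(f_0>4W)\le1/4$, for at least a quarter of the sign vectors the vector $v$ of the hypothesis satisfies $\|v\|_\Phi\le5W$. In each $E\in\mathcal E$, the set of such vectors has a $W/4$-net with at most $41^d$ points. Some point $v'$ of one of these nets therefore satisfies
$$\tfrac14(41e)^{-d}\le\Pr\nolimits_\varepsilon(f_{v'}\le3W/4)\le e^{-W^2/32}.$$
This gives $W\le14\sqrt d$. □

In the next three lemmas $L$ is large, and $w$ is fixed with
$$\|w\|_2\le1,\qquad\|w\|_\infty\le1/S.\tag{4.2}$$
We divide the rows into
$$H:=\{i:\ M_i\ge t/100\},\qquad I:=\{i:\ M_i<t/100\}.$$
To break ties, realize $|r_{i,j}|=Q(U_{i,j})$, where $Q$ is nondecreasing and the $U_{i,j}$ are independent and uniform on $(0,1)$, and attach independent signs. Let $\mathcal F$ be the $\sigma$-field generated by $H$ and by all these variables in the rows of $H$. Given $\mathcal F$, the entries in the rows of $I$ are independent copies of $r$ conditioned on $|r|<t/100$.

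We first solve the equations in $H$.

**Lemma 4.2** *There is an event $\Omega_1\in\mathcal F$ with*
$$\Pr(\Omega_1^c)\le\min\{1/3,e^{-m}\}+3e^{-S^2}$$
*on which $\#I\le3m$ and the following holds. There are an $\mathcal F$-measurable subspace $E_1$ of dimension at most $CS^2$ and $\mathcal F$-measurable vectors $z(\varepsilon)$, one for each sign vector, with*
$$\|z(\varepsilon)\|_1\le Cs,\qquad\|z(\varepsilon)\|_2\le1,\qquad\|z(\varepsilon)\|_\infty\le1/S.\tag{4.3}$$
*For at least $7/8$ of the sign vectors, there is a set $J$ with $\#J\le CS^2/L$ such that*
$$(y(\varepsilon)-\Phi z(\varepsilon))_H\in E_1+\mathbb R^J.$$

**Proof:** We define $\Omega_1$ by four conditions, each obtained from (2.5).

First, $\sum_i\lambda_i\le3s$ except with probability $\min\{1/3,e^{-m}\}$. This condition is $\mathcal F$-measurable, because $\lambda_i=1/t$ on $I$. Since $1/M_i\le100\lambda_i$ on $H$, it implies
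$$\#I\le3m,\qquad\sum_{i\in H}1/M_i\le300s.\tag{4.4}$$

Second, let $j(i)$ be the index that maximizes $U_{i,j}$. These indices are independent and uniform on $\{1,\dots,N\}$. Let $H_1$ consist of those $i\in H$ for which $j(i)\ne j(l)$ for all smaller $l\in H$. Then $\#(H\setminus H_1)$ is stochastically dominated by a binomial variable with mean $n^2/N\le16S^2$. Thus $\#(H\setminus H_1)\le48S^2$, except with probability $e^{-S^2}$.

Third, for $i\in H_1$ put
$$\chi_i:=\sum_{l\in H_1,\ l\ne i}\frac{r_{i,j(l)}^2}{M_iM_l}.$$
Condition on all pairs $(j(i),U_{i,j(i)})$. The rows remain independent. For $j\ne j(i)$, the variable $U_{i,j}$ is uniform on $(0,U_{i,j(i)})$, so $r_{i,j}^2$ has conditional mean at most one. When (4.4) holds, the conditional means of the $\chi_i$ therefore sum to at most $(300s)^2$. Hence $\sum_{H_1}\min\{1,\chi_i\}\le CS^2$, except with further probability $e^{-S^2}$.

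Fourth, let $\nu_i:=\mathbb E_\varepsilon y_i(\varepsilon)^2$. By (2.4), $\sum_i\mathbb E\lambda_i\nu_i\le s$. Hence $\sum_H\min\{1,S^2\lambda_i\nu_i/s\}\le3S^2$, except with probability $e^{-S^2}$.

On $\Omega_1$, let $H_2$ be the set of $i\in H_1$ with $\chi_i\le1$ and $S^2\lambda_i\nu_i\le s$. Then
$$\#(H\setminus H_2)\le CS^2,\qquad\sum_{H_2}\chi_i\le CS^2,\qquad\sum_{H_2}\nu_i/M_i\le300s.\tag{4.5}$$

We look for $z$ supported on $\{j(l):l\in H_2\}$, in the form
$$z_{j(l)}=\operatorname{sgn}(r_{l,j(l)})\,\zeta_l/\sqrt{M_l}.$$
For $i\in H_2$ we then have $(\Phi z)_i/\sqrt{M_i}=\zeta_i+(B\zeta)_i$, where $B$ has zero diagonal and
$$B_{i,l}=\operatorname{sgn}(r_{l,j(l)})\,r_{i,j(l)}/\sqrt{M_iM_l},\qquad i\ne l.$$
By (4.5), the squared Hilbert–Schmidt norm of $B$ is at most $CS^2$. Separating the singular values larger than $1/2$, we write $B=B_0+B_1$ with $\|B_0\|\le1/2$ and $\operatorname{rank}B_1\le CS^2$.

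Put $\eta_i:=y_i(\varepsilon)/\sqrt{M_i}$ for $i\in H_2$. By (4.5), $\|\eta\|_2^2\le2400s$ for at least $7/8$ of the sign vectors. For the others set $z(\varepsilon)=0$.

Let $\Pi$ be the Euclidean projection onto the box $\{\zeta:\ |\zeta_l|\le\sqrt{M_l}/S\text{ for all }l\}$. The map $\zeta\mapsto\Pi(\eta-B_0\zeta)$ is a strict contraction, and we take $\zeta$ to be its fixed point. Then $\|z\|_\infty\le1/S$ and $\|\zeta\|_2\le2\|\eta\|_2$. By (4.4) and (2.2),
$$\|z\|_1\le\sqrt{300s}\,\|\zeta\|_2\le Cs,\qquad\|z\|_2^2\le100\|\zeta\|_2^2/t\le Cs/t\le C/L.$$
This proves (4.3) for large $L$. It also shows that $J:=\{l\in H_2:|z_{j(l)}|=1/S\}$ has at most $CS^2/L$ elements.

For $l\in H_2\setminus J$ the projection does not change coordinate $l$. Thus $\zeta_l+(B_0\zeta)_l=\eta_l$, and
$$(y(\varepsilon)-\Phi z)_l=-\sqrt{M_l}\,(B_1\zeta)_l.$$
The lemma follows with $E_1:=\mathbb R^{H\setminus H_2}+\operatorname{diag}(\sqrt{M_l})\operatorname{range}(B_1)$. □

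For the equations in $I$ we use duality and the floating body of [8],
$$F:=\{\mu\in\mathbb R^n:\ \Pr(|\langle\mu,X\rangle|>1)\le e^{-L/2}\}.$$
On the event of Lemma 2.3, $\|\Phi^T\mu\|_\infty\le1$ implies $\mu\in F$. Linear programming duality then gives
$$\|y\|_\Phi\le\sup_{\mu\in F}\langle\mu,y\rangle,\qquad y\in\mathbb R^n.\tag{4.6}$$

The next lemma describes $F$. It takes the place of Montgomery-Smith's estimate [15] in the argument of [4]. Put
$$R:=\min\{e^{L/16},m/L\},\qquad b:=\sup\{v/u:\ v>0,\ 1\le u\le L/4,\ \Pr(|r|\ge v)\ge e^{-u}\}.$$
The number $b$ is finite. By (2.3), $\Pr(|r|\ge\gamma)\ge\gamma^2$, so $b\ge c$. By definition,
$$\Pr(|r|>ub)\le e^{-u},\qquad1\le u\le L/4.\tag{4.7}$$

**Lemma 4.3** *Suppose $t>100\tau$, and let $\mu\in F$. Then $\|\mu\|_2\le1/\gamma$, and*
$$\sum_{i:\ t|\mu_i|\ge16}\min\{(t\mu_i)^2,R\}\le Cm.\tag{4.8}$$
*In particular, $J_\mu:=\{i:\ t|\mu_i|\ge\max\{16,\sqrt R\}\}$ has at most $Cm/R$ elements. If $R=m/L$, then also $\|\mu_{J_\mu}\|_1\le C/b$.*

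**Proof:** The first assertion follows from (2.3), since $\gamma^2>e^{-L/2}$.

For (4.8) we use the classical Hoffmann-Jørgensen iteration. Let
$$Y_i:=\operatorname{sgn}(\mu_ir_i)\min\{|\mu_ir_i|,1\},\qquad Y^*:=\max_l|Y_1+\dots+Y_l|.$$
Multiplying the coefficients of a Rademacher sum by numbers in $[-1,1]$ at most doubles its tail probabilities [11, Theorem 4.4]. Conditioning on the $|r_i|$, we see that any fixed subsum of the $Y_i$ exceeds one in absolute value with probability at most $2e^{-L/2}$. By Lévy's inequality, the partial sums starting from any fixed index leave $[-1,1]$ with probability at most $4e^{-L/2}$.

When $|Y_1+\dots+Y_l|$ first exceeds $2j-1$, it is at most $2j$. Induction therefore gives $\Pr(Y^*>2j-1)\le(4e^{-L/2})^j$ for $j\ge1$. Consequently
$$\prod_i\mathbb E\cosh(LY_i/8)\le\mathbb Ee^{LY^*/8}\le e^{L/8}\sum_{j\ge0}(4e^{-L/4})^j\le e^L.$$
With $\psi_i:=\mathbb E\cosh(LY_i/8)-1$, this implies
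$$\sum_i\min\{1,\psi_i\}\le2L.\tag{4.9}$$

Suppose $\kappa:=t|\mu_i|/16\ge1$. On the event $|r_i|\le\tau$, put $u:=L|r_i|/t\le L/100$. Then $L|Y_i|/8=\min\{2\kappa u,L/8\}$. By (2.6), and because $L$ is large,
$$\cosh(2\kappa u)-1\ge\kappa^2(\cosh2u-1)\ge\tfrac12\kappa^2u^2e^u,\qquad\cosh(L/8)-1\ge e^{L/16}u^2e^u.$$
Lemma 2.1 gives $\mathbb E[u^2e^u;|r_i|\le\tau]=L^2V/t^2=L/m$. Hence
$$\psi_i\ge\min\{\kappa^2/2,e^{L/16}\}\,L/m.$$
Substituting this in (4.9) proves (4.8).

Finally, let $R=m/L$, so that $\#J_\mu\le CL$. Take a pair $(u,v)$ from the definition of $b$, and put $q:=\lfloor L/(4u)\rfloor\ge L/(8u)$. Let $\#K\le q$. Consider the event that, for each $i\in K$, the variable $r_i$ has the sign of $\mu_i$ (positive if $\mu_i=0$) and modulus at least $v$, and that $\sum_{i\notin K}\mu_ir_i\ge0$. Its probability is at least
$$\tfrac12(e^{-u}/2)^q\ge\tfrac12e^{-(1+\ln2)L/4}>e^{-L/2}.$$
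Since $\mu\in F$, it follows that $v\|\mu_K\|_1\le1$. The set $J_\mu$ is a union of at most $Cu$ such sets, so $\|\mu_{J_\mu}\|_1\le Cu/v$. We now take the infimum over $(u,v)$. □

**Lemma 4.4** *Suppose $t>100\tau$. On $\Omega_1$, put $y'(\varepsilon):=(y(\varepsilon)-\Phi z(\varepsilon))_I$. With conditional probability at least $1-Ce^{-cS^2}$ given $\mathcal F$, there is a set $I_0\subset I$ with $\#I_0\le CS^2$ and the following property. For at least $3/4$ of the sign vectors there is a set $J'$ with $\#J'\le CS^2/L$ such that*
$$\sup_{\mu\in F}\ \sum_{i\in I\setminus(I_0\cup J')}|\mu_iy_i'(\varepsilon)|\le CS.\tag{4.10}$$

**Proof:** All probabilities concerning $\Phi$ are conditional on $\mathcal F$. The vectors $w'(\varepsilon):=\varepsilon w-z(\varepsilon)$ are then fixed. They satisfy $\|w'\|_2\le2$ and $\|w'\|_\infty\le2/S$, and $y_i'=\langle a_i,w'\rangle$ for $i\in I$.

The variables $\nu_i':=\mathbb E_\varepsilon y_i'(\varepsilon)^2$, $i\in I$, are independent and have mean at most $4$. By (2.5) and $\#I\le3m$,
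$$\sum_{i\in I}\min\{1,S^2\nu_i'/m\}\le36S^2,$$
except with probability $e^{-S^2}$. Let $I_0:=\{i\in I:S^2\nu_i'>m\}$. Then $\#I_0\le36S^2$, and for at least $7/8$ of the sign vectors
$$\|y'_{I\setminus I_0}\|_2^2\le288m.\tag{4.11}$$
By (4.8), $\|\mu_{I\setminus J_\mu}\|_2^2\le(256\,\#I+Cm)/t^2\le Cm/t^2$. The indices outside $J_\mu$ therefore contribute at most $Cm/t=Cs$ to (4.10). For the indices in $J_\mu$ we distinguish two cases. In both we use $V\le e^{L/100}$.

*Case 1: $m/L\ge e^{L/16}$.* Let $J':=\{i\in I\setminus I_0:\ y_i'^2>mL/s^2\}$. By (4.11), $\#J'\le288s^2/L$. Using $\|\mu\|_2\le1/\gamma$ and $m=s^2LV$, we see that the square of the contribution of $J_\mu$ is at most
$$\gamma^{-2}\,\#J_\mu\,\frac{mL}{s^2}\le\frac{Cm^2Le^{-L/16}}{s^2}=Cs^2L^3V^2e^{-L/16}\le Cs^2.$$

*Case 2: $m/L<e^{L/16}$.* Now $\|\mu_{J_\mu}\|_1\le C/b$, so it is enough to obtain $|y_i'|\le CSb$ outside $J'$. By (2.2), $s^2\le Cm$ and $n\le Cme^L$, whence $\ln n\le CL$. Thus
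$$m\le Le^{L/16},\qquad S^2\le CLe^{L/16},\qquad t^2=mLV\le L^2e^{L/16+L/100}.$$

Fix $\varepsilon$, and let $P:=\{j:|w_j'|>1/(St)\}$, so that $\#P\le4S^2t^2$. Let $J'$ be the set of $i\in I$ such that $|r_{i,j}|>Lb/4$ for some $j\in P$. Conditioning on $|r|<t/100$ can only decrease the tails of $|r|$. Hence, by (4.7),
$$\mathbb E\#J'\le12mS^2t^2e^{-L/4}\le CL^4e^{-21L/400}\le e^{-L/20}.$$
Since the rows are independent,
$$\Pr(\#J'>S^2/L)\le(e^{-L/20})^{\lfloor S^2/L\rfloor+1}\le e^{-S^2/20}.$$

Define $Y_{i,j}:=w_j'r_{i,j}$ for $j\notin P$, and $Y_{i,j}:=w_j'r_{i,j}\mathbf 1_{\{|r_{i,j}|\le Lb/4\}}$ for $j\in P$. For $i\in I\setminus J'$ we have $y_i'=\sum_jY_{i,j}$. Let $\kappa:=S/(4b)$. If $j\notin P$, then $\kappa|Y_{i,j}|\le1/(4b)\le C$. If $j\in P$, then $\kappa|w_j'|\le1/(2b)$, and (4.7) gives
$$\mathbb E\big[r_{i,j}^2e^{|r_{i,j}|/(2b)};\ |r_{i,j}|\le Lb/4\big]\le Cb^2.$$
In both cases, (2.6) and $b\ge c$ yield $\mathbb E\cosh(\kappa Y_{i,j})\le1+CS^2w_j'^2$. It follows that $\mathbb E\exp(\pm\kappa\sum_jY_{i,j})\le e^{CS^2}$. For a sufficiently large $C'$,
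$$\Pr\Big(\max_{i\in I}\Big|\sum_jY_{i,j}\Big|>C'Sb\Big)\le2ne^{-2S^2}\le2e^{-S^2}.$$

Thus, for each fixed $\varepsilon$, the required bounds fail with probability at most $3e^{-S^2/20}$. By Fubini's theorem and Markov's inequality, they hold for at least $7/8$ of the sign vectors, except with probability $24e^{-S^2/20}$. Together with (4.11), this finishes the proof. □

We can now prove the mapping property.

**Theorem 4.5** *For each $w\in\mathbb R^N$,*
$$\Pr\big(\|\Phi w\|_\Phi>C_2S\|w\|_2\big)\le\min\{1/3,e^{-m}\}+Ce^{-cS^2}.$$

**Proof:** Let $\|w\|_2=1$. The coordinates with $|w_j|>1/S$ have $\ell_1$-norm at most $S$, so they contribute at most $S$ to $\|\Phi w\|_\Phi$. After removing them we may assume (4.2). By (4.1), it suffices to estimate $\|y(\varepsilon)\|_\Phi$.

If $L<L_0$, then $n\le Cs^2$ by (2.2). In this case we apply Lemma 4.1 with $\mathcal E=\{\mathbb R^n\}$, $B=0$, $d=n$ and $u=S$.

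Let $L$ be large. We claim that, outside an event of the stated probability, there is a subspace $E$ of dimension at most $CS^2$, not depending on $\varepsilon$, such that for at least half of the sign vectors
$$y(\varepsilon)\in\tilde y+E+\mathbb R^K\quad\text{for some }\tilde y,K\text{ with }\|\tilde y\|_\Phi\le CS,\ \ \#K\le CS^2/L.\tag{4.12}$$

If $t\le100\tau$, then $\Pr(i\in I)\le\Pr(M<\tau)\le n/N$. By (2.2) and (2.5), $\#I\le48S^2$ except with probability $e^{-S^2}$. Lemma 4.2 then gives (4.12) with $E=E_1+\mathbb R^I$, $K=J$ and $\tilde y=\Phi z$.

If $t>100\tau$, we use Lemmas 4.2 and 4.4 together with (4.6). For at least $5/8$ of the sign vectors, they give (4.12) with
$$E=E_1+\mathbb R^{I_0},\qquad K=J\cup J',\qquad\tilde y=\Phi z+y'_{I\setminus(I_0\cup J')}.$$
The exceptional probability $e^{-n}$ of Lemma 2.3 is at most $e^{-cS^2}$, since $S^2\le Cn$. This proves the claim.

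The number of sets $K\subset\{1,\dots,n\}$ with $\#K\le D$ is at most
$$e^{LD}(1+e^{-L})^n\le\exp(LD+16s^2).$$
So there are at most $e^{CS^2}$ subspaces $E+\mathbb R^K$ in (4.12), each of dimension at most $CS^2$. Lemma 4.1 with $u=S$ completes the proof. □

## 5 Instance optimality for arbitrary symmetric distributions

The passage from a mapping property to an error estimate follows the idea of [17, 4]: the tail of $x$ is replaced by a vector of small $\ell_1$-norm with the same measurements.

**Theorem 5.1** *Let $r$ be symmetric with $\mathbb Er^2=1$ and $\mathbb E|r|\ge\beta$. Let $N\ge2n$ and $n\ge n_0(\beta)$, and let $k_*$ be given by (1.3). There are constants $c,C>0$, depending only on $\beta$, with the following properties.*

**(a)** *For each $x\in\mathbb R^N$, with probability at least $1-Ce^{-ck_*}$, every minimizer in (1.1) satisfies*
$$\|x-\bar x\|_2\le C\max\Big\{1,\sqrt{\frac{\ln n}{k_*}}\Big\}\,\sigma_k(x),\qquad0\le k\le ck_*.\tag{5.1}$$

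**(b)** *If $x$ has at least $C\max\{k_*,\ln n\}$ nonzero coordinates, then with probability at least $\max\{1/2,1-Ce^{-ck_*}\}$ the vector $x$ is not a minimizer in (1.1).*

*In particular, if $k_*\ge\ln n$, the largest order of instance-optimality in probability is $k_*$, up to constant factors.*

**Proof:** By (2.2), $m\ge ck_*$. The exceptional probabilities in Theorems 3.1 and 4.5 are therefore at most $Ce^{-ck_*}$. The one in Theorem 4.5 is also at most $1/2$, because $S^2\ge\ln n$ and $n\ge n_0$.

(a) Since $\sigma_k$ decreases with $k$, it suffices to take $k=\lfloor s^2/(16C_1^2)\rfloor$. Let $x_k$ be a best $k$-term approximation, with support $T$, and let $w:=x-x_k$. We work on the events of Theorems 3.1 and 4.5 for this $w$.

There is $z$ with $\Phi z=\Phi w$ and $\|z\|_1\le C_2S\|w\|_2$. Put $g:=\bar x-x_k$. The vector $x_k+z$ is feasible in (1.1), so
$$\|x_k\|_1-\|g_T\|_1+\|g_{T^c}\|_1\le\|\bar x\|_1\le\|x_k\|_1+\|z\|_1.$$
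Hence $\|g\|_1\le2\sqrt k\,\|g\|_2+C_2S\|w\|_2$. Since $\Phi g=\Phi w$, Theorem 3.1 gives
$$\|g\|_2\le\tfrac12\|g\|_2+C_1(1+C_2S/s)\|w\|_2.$$
Now (5.1) follows from $x-\bar x=w-g$ and $\|w\|_2=\sigma_k(x)$.

(b) Suppose that $x$ has exactly $k>C_2^2S^2$ nonzero coordinates, and apply Theorem 4.5 to $w:=\operatorname{sgn}x$. We obtain $z$ with $\Phi z=\Phi w$ and $\|z\|_1\le C_2S\sqrt k<k$. Let $\delta$ be the smallest nonzero $|x_j|$. The vector $x-\delta w+\delta z$ is feasible, and its $\ell_1$-norm is at most $\|x\|_1-\delta k+\delta\|z\|_1<\|x\|_1$. □

## 6 The large range of k

By (2.2), we always have $k_*\le Cn/L$. We now determine when this bound is attained.

**Lemma 6.1** *If (1.4) holds with some $A\ge1$, then $k_*\ge an/L$ with $a=a(A)>0$. Conversely, if $k_*\ge an/L$, then (1.4) holds with $A=A(a,\beta)$.*

**Proof:** Assume (1.4). If $L\le4A+1$, the assertion follows from (2.2). Otherwise put $\theta:=A\sqrt{n/L}$. Taking $u=2L$ in (1.4) gives $\Pr(|r|>2\theta L)\le2A/N\le1/2$. Hence
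$$\Pr(M\le2\theta L)\ge e^{-4A}>n/N,$$
so that $\tau\le2\theta L$. For $v\ge4\theta L$, splitting the range of $|r|$ into intervals of length $\theta$ gives
$$V(v)\le e^{1/4}+\sum_{1\le j\le2L}\theta^2(j+1)^2e^{(j+1)/4}A\Big(\frac Lne^{-j}+\frac1N\Big)\le CA^3.$$
Therefore $v:=C'A^{3/2}\sqrt{nL}$, with a large absolute constant $C'$, satisfies $Ls(v)V(v)\le v$. Thus $t\le v$ and $s\ge s(v)\ge e^{-4A}n/v$, as required.

Conversely, let $s^2\ge an/L$. Then $t\le n/s\le\sqrt{nL/a}$ and $V\le t/(Ls)\le1/a$. Let $A\ge2/\sqrt a$ and $v:=Au\sqrt{n/L}$. If $1\le u\le L$, then (2.1) gives
$$\Pr(|r|>v)\le Vv^{-2}e^{-Lv/t}+\frac LN\le(1+e)\frac Lne^{-u}.$$
If $u>L$, then $v\ge2n/s$. From $s\le n\Pr(M\le v)/t+n/v$ and (2.2) we get
$$\Pr(M\le v)\ge\frac m{2n}\ge\frac{\beta^2a}8.$$
Consequently $\Pr(|r|>v)\le N^{-1}\ln(8/(\beta^2a))$. Thus (1.4) holds for all sufficiently large $A$. □

**Theorem 6.2** *Fix a symmetric random variable $r$ of variance one. Let $N=N(n)\ge2n$ satisfy $n/(L\ln n)\to\infty$. For any rule selecting the minimizer in (1.1), the following are equivalent.*

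(i) *There are $a,C>0$ such that, with $k=\lfloor an/L\rfloor$,*
$$\sup_{x\in\mathbb R^N}\Pr\big(\|x-\bar x\|_2>C\sigma_k(x)\big)\to0.$$

(ii) *There are $a,c,C>0$ such that this supremum is at most $Ce^{-cn/L}$.*

(iii) *There is $A\ge1$ such that (1.4) holds for all sufficiently large $n$.*

**Proof:** By Lemma 6.1 and Theorem 5.1(a), (iii) implies (ii). Clearly (ii) implies (i).

Assume (i), where we may take $a\le1$. A fixed vector with exactly $k$ nonzero coordinates is then recovered with probability tending to one. Theorem 5.1(b) forces $k<C\max\{k_*,\ln n\}$ for large $n$. Since $\ln n=o(n/L)$, we get $k_*\ge a'n/L$, and Lemma 6.1 gives (iii). □

**Example 6.3** Suppose $\Pr(|r|>v)\le Be^{-v/B}$ for all $v>0$, with $B\ge1$, and let $L\le n$. With $\kappa:=\sqrt{n/L}\ge1$ we have $e^{-3u\kappa}\le e^{-u}e^{-2\kappa}\le e^{-u}/\kappa^2$ for $u\ge1$. So (1.4) holds with $A=3B$. In particular, Theorem 5.1 contains the subgaussian theorem of [4], with failure probability $Ce^{-cn/L}$.

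**Example 6.4** Suppose $\Pr(|r|>v)\asymp v^{-p}$ for $v\ge1$, where $p>2$. Then, with constants depending on the distribution,
$$k_*\asymp\min\{n/L,\ n^2N^{-2/p}\}.$$
Indeed, $\tau\le2\mathbb EM\le CN^{1/p}$. Let $v:=K\max\{\sqrt{nL},N^{1/p}\}$ with $K$ large. Then $V(v)\le e+Ce^{L/2}(L/v)^{p-2}$, and hence $nLV(v)\le v^2$. Thus $t\le v$ and $s\ge n/(\mathbb EM+v)$. In the other direction, we use (2.2) and
$$s=n\int_t^\infty\Pr(M\le u)\,u^{-2}du\le n\int_0^\infty e^{-cNu^{-p}}u^{-2}du=CnN^{-1/p}.$$
For $N\le(nL)^{p/2}$, the estimate (1.2) therefore holds in the large range with failure probability $Ce^{-cn/L}$, although the entries have no moment of order $p$.

## 7 Remarks

We finish by showing that neither the factor $\sqrt{\ln n/k_*}$ nor the order of the exponent in Theorem 5.1(a) can be improved in a statement that covers all distributions and all minimizers. We take Bernoulli entries, for which $k_*\asymp n/L$ when $L\le n$, by Example 6.3.

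**Proposition 7.1** *Let $r=\pm1$ with equal probability, let $L_0\le L\le n$, and let $q$ be an integer with $Cn/L\le q\le n$. Let $x$ be the indicator vector of $\{1,\dots,q\}$. With probability at least*
$$1-(1-2^{1-q})^n-Ce^{-cn},$$
*some minimizer in (1.1) satisfies $\|x-\bar x\|_2\ge c\sqrt{qL/n}\,\|x\|_2$.*

**Proof:** We first show that, on the event of Lemma 2.3, the convex hull of the columns contains every $v\in[-1,1]^n$ with $\|v\|_2\le\rho:=c_1\sqrt L$, where $c_1\le1$ is a small absolute constant.

Let $\mathcal K(\mu,u):=\inf\{\|\mu'\|_1+u\|\mu''\|_2:\ \mu=\mu'+\mu''\}$. By [15], there is an absolute constant $\kappa\ge1$ such that
$$\Pr\big(\langle\mu,X\rangle\ge\kappa^{-1}\mathcal K(\mu,u)\big)\ge\kappa^{-1}e^{-\kappa u^2},\qquad u>0.$$
The set $J:=\{i:|v_i|>1/\kappa\}$ has at most $\kappa^2\rho^2$ elements, and $\langle\mu_{J^c},v\rangle\le\kappa^{-1}\mathcal K(\mu_{J^c},\kappa\rho)$. Prescribing the signs of $X$ on $J$, we get, for every $\mu$,
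$$\Pr(\langle\mu,X\rangle\ge\langle\mu,v\rangle)\ge2^{-\kappa^2\rho^2}\kappa^{-1}e^{-\kappa^3\rho^2}>e^{-L/2}.$$
So every closed half-space containing $v$ contains a column, and $v$ lies in the convex hull.

Let $y:=\Phi x$. We have $\|y\|_\infty=q$ with probability $1-(1-2^{1-q})^n$. On this event, every feasible vector of $\ell_1$-norm $q$ is a minimizer.

By [4, (2.2)–(2.3)], $\|y\|_2^2\le2nq$ except with probability $2e^{-n/24}$. In that case at most $8n/q\le L/2$ rows have $|y_i|>q/2$. Except with further probability $\exp(-(N-q)2^{-L/2})\le e^{-n}$, some column $\Phi_j$ with $j>q$ has the sign of $y$ in all these rows. Put
$$\alpha:=\tfrac14c_1q\sqrt{L/n}\le q/4,\qquad v:=\frac{y-\alpha\Phi_j}{q-\alpha}.$$
The choice of $j$ gives $\|v\|_\infty\le1$. Moreover,
$$\|v\|_2\le2\sqrt{n/q}+\tfrac13c_1\sqrt L\le\rho.$$
Hence $v=\Phi p$ for a probability vector $p$. Let $e_j$ be the $j$-th coordinate vector. Then $\bar x:=\alpha e_j+(q-\alpha)p$ is feasible and has $\ell_1$-norm $q$, and $\|x-\bar x\|_2\ge\bar x_j\ge\alpha$. Since $\|x\|_2=\sqrt q$, the proof is complete. □

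If $n/L=o(\ln n)$, take $q=\lfloor\frac12\log_2n\rfloor$. With probability tending to one, some minimizer then has error at least $c\sqrt{\ln n/k_*}\,\|x\|_2$, which matches (5.1).

Next take $q=\lceil Kn/L\rceil$, where $K$ is a large constant and $L$ is large in terms of $K$. Some minimizer then has error at least $c\sqrt K\,\|x\|_2$ with probability at least $2^{-q}\ge e^{-CKk_*}$. Thus, for any fixed constant in (1.2), the exponent $k_*$ in the failure probability is of the right order.

## References

[1] P. Abdalla and C. Kümmerle, *Dictionary-sparse recovery from heavy-tailed measurements*, arXiv:2101.08298.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, **36**(1989), 929–965.

[3] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc., **22**(2009), 211–231.

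[4] R. DeVore, G. Petrova, and P. Wojtaszczyk, *Instance-optimality in probability with an ℓ₁-minimization decoder*, Appl. Comput. Harmon. Anal., **27**(2009), 275–288.

[5] S. Dirksen, G. Lecué, and H. Rauhut, *On the gap between RIP-properties and sparse recovery conditions*, arXiv:1504.05073.

[6] S. Foucart, *Stability and robustness of ℓ₁-minimizations with Weibull matrices and redundant dictionaries*, Linear Algebra Appl., **441**(2014), 4–21.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[8] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, *On the geometry of polytopes generated by heavy-tailed random vectors*, arXiv:1907.07258.

[9] F. Krahmer, C. Kümmerle, and H. Rauhut, *A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing*, arXiv:1806.04261.

[10] G. Lecué and S. Mendelson, *Sparse recovery under weak moment assumptions*, J. Eur. Math. Soc., **19**(2017), 881–904.

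[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[12] A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math., **195**(2005), 491–523.

[13] P. Massart, *About the constants in Talagrand's concentration inequalities for empirical processes*, Ann. Probab., **28**(2000), 863–884.

[14] S. Mendelson, *Learning without concentration*, J. ACM, **62**(2015), Article 21.

[15] S. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., **109**(1990), 517–522.

[16] M. Naszódi, *Approximating a convex body by a polytope using the epsilon-net theorem*, Discrete Comput. Geom., **61**(2019), 686–693.

[17] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math., **10**(2010), 1–13.
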